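# Long Steps, Vanishing Steps and the Exact Range of Each Parameter Sequence in the Douglas–Rachford Splitting Method with Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Douglas–Rachford splitting method with linearization for the consistent split feasibility problem has two parameter sequences, $\{\mu_k\}$ and $\{\sigma_k\}$. Hu et al. proved weak convergence for choices in which both are bounded away from $0$ and $\sup_k(\mu_k+\sigma_k)<2$. We prove weak convergence whenever $\sum\mu_k=\sum\sigma_k=\infty$ and the parameters satisfy a quadratic inequality in two real variables. This permits vanishing parameters, unbounded $\mu_k$, and $\mu_k,\sigma_k\in(1,2)$ at every second step. We also determine exactly which sequences $\{\mu_k\}$, and which sequences $\{\sigma_k\}$, can be completed to a pair that gives weak convergence for every consistent problem, starting point and starting index. For the relaxed method we characterize the pairs themselves, provided that $\limsup_k(\mu_k+\sigma_k)\ne2$ or the two parameters are comparable. The analysis also yields necessary and sufficient stepsize conditions for Polyak's method and for the self-adaptive CQ algorithm.

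**Keywords:** split feasibility problem; Douglas–Rachford splitting method with linearization; self-adaptive stepsize; subgradient projection; weak convergence

**MSC:** 47H09; 47J25; 65K10; 90C25

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] is to

$$\text{find}\quad x^*\in C\quad\text{such that}\quad Ax^*\in Q. \tag{1}$$

Its solution set is denoted by $\Gamma$ and is always assumed to be nonempty.

The stepsize in Byrne's CQ algorithm [2] depends on $\|A\|$. Stepsizes of Polyak's type [3] remove this dependence. Put

$$v(x)=\frac{\|(I-P_Q)Ax\|^2}{\|A^*(I-P_Q)Ax\|^2}A^*(I-P_Q)Ax,$$

with $v(x)=0$ if $Ax\in Q$. López et al. [4] proved the weak convergence of

$$x^{k+1}=P_C\big(x^k-s_kv(x^k)\big) \tag{2}$$

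when $\inf_k s_k(2-s_k)>0$. With $\varphi(x)=\frac12\|x-P_Cx\|^2+\frac12\|(I-P_Q)Ax\|^2$, Wang [5] studied

$$x^{k+1}=x^k-s_k\frac{2\varphi(x^k)}{\|\nabla\varphi(x^k)\|^2}\nabla\varphi(x^k), \tag{3}$$

where the step is zero on $\Gamma$. Tang et al. [6] gave each constraint its own parameter in $(0,1)$:

$$x^{k+1}=x^k-\mu_k(x^k-P_Cx^k)-\sigma_kv(x^k). \tag{4}$$

Hu, Dong, Tang and Rassias [7] obtained (4) by linearizing the Douglas–Rachford method. Their main theorem gives weak convergence for $\mu_k=\beta_k\theta$ and $\sigma_k=(1-\beta_k)\rho$, where $\theta,\rho\in(0,2)$ and $\beta_k$ stays in a compact subinterval of $(0,1)$. All these choices satisfy

$$\inf_k\mu_k>0,\qquad \inf_k\sigma_k>0,\qquad \sup_k(\mu_k+\sigma_k)<2. \tag{5}$$

They asked what other choices are possible.

Several results on other projection methods are related to this question. In finite dimension, block-iterative methods converge when the weights of each constraint have a divergent sum [8,9]. Infinite-dimensional spaces and discontinuous operators are named in [9] as possible extensions. In Hilbert space, the usual weak convergence theorems require each constraint to be used at bounded intervals [10], although Dye and Reich [11] allow arbitrary products of two fixed nonexpansive mappings satisfying their condition (W).

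Parameters beyond the classical bound have been used for gradient descent with a known smoothness constant [12], for products of relaxed cutters followed by a further relaxation [13], and for random relaxations [14]. These results do not cover (4), whose effective stepsize depends on the iterate and may be unbounded.

In this article we show that none of the three restrictions in (5) is necessary. Theorem 1 gives a joint sufficient condition for (4) and determines the exact range of each parameter sequence separately. Theorem 2 characterizes the convergent pairs for the relaxed method when $\limsup_k(\mu_k+\sigma_k)\neq2$ or a balance condition holds. Corollary 1 characterizes, among all nonnegative sequences, the stepsizes for which (2) and (3) always converge weakly to a solution. In particular, the Krasnosel'skiĭ–Mann condition $s_k\in[0,2]$, $\sum s_k(2-s_k)=\infty$ is not sufficient for these two methods in infinite dimension.

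Section 2 collects the tools that we need. Section 3 states the algorithms and the conditions on the parameters. Section 4 contains the main results and their proofs. Examples are given in Section 5, and Section 6 records the cases left open.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $t_+=\max\{t,0\}$, and $d_K$ for the distance to a closed convex set $K$. Outside $K$, the function $d_K$ is differentiable with gradient $(x-P_Kx)/d_K(x)$.

**Definition 1.** *Let $g$ be a continuous convex function with $\{g\le0\}\ne\emptyset$, and let $\xi\in\partial g(x)$. The corresponding subgradient step of $g$ at $x$ is $d=g(x)\xi/\|\xi\|^2$ if $g(x)>0$, and $d=0$ otherwise.*

If $g(x)>0$, then $x$ is not a minimizer, so $\xi\neq0$. The definition and the subgradient inequality give

$$g(x)_+=\|\xi\|\,\|d\|,\qquad \langle d,x-y\rangle\ge\|d\|^2\quad\text{whenever } g(y)\le0. \tag{6}$$

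**Lemma 1** ([15], Lemma 2.47)**.** *Let $K$ be a nonempty subset of a Hilbert space. If $\lim_k\|x^k-z\|$ exists for each $z\in K$ and all weak sequential cluster points of $\{x^k\}$ belong to $K$, then $\{x^k\}$ converges weakly to a point of $K$.*

**Lemma 2** ([15], Lemma 5.31)**.** *Let nonnegative sequences satisfy $\alpha_{k+1}\le(1+\gamma_k)\alpha_k-\beta_k+\varepsilon_k$, with $\sum\gamma_k<\infty$ and $\sum\varepsilon_k<\infty$. Then $\{\alpha_k\}$ converges and $\sum\beta_k<\infty$.*

## 3. Douglas–Rachford Splitting Method with Linearization and General Parameters

The two algorithms below are Algorithms 2 and 3 of [7], written in terms of $\mu_k$ and $\sigma_k$. We allow all values $\mu_k,\sigma_k\geq0$.

**Algorithm 1** Douglas–Rachford splitting method with linearization.

> **Step 0.** Choose a starting point in $\mathcal H_1$.
>
> **Step 1.** Put $u^k=x^k-P_Cx^k$ and $v^k=v(x^k)$.
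>
> **Step 2.** Put $x^{k+1}=x^k-\mu_ku^k-\sigma_kv^k$, increase $k$ by one and return to Step 1.

For the relaxed method, $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are continuous convex functions. As in [7], their subdifferentials are assumed to be bounded on bounded sets. Hence $c$ and $q$ are Lipschitz on bounded sets.

**Algorithm 2** Relaxed Douglas–Rachford splitting method with linearization.

> Proceed as in Algorithm 1, but in Step 1 replace $C$ and $Q$ by
> $$C_k=\{x: c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{y: q(Ax^k)+\langle\zeta^k,y-Ax^k\rangle\le0\},$$
> where $\xi^k\in\partial c(x^k)$ and $\zeta^k\in\partial q(Ax^k)$.

By the formula for the projection onto a half-space, $u^k$ and $v^k$ are subgradient steps at $x^k$ of

$$g_1=c\qquad\text{and}\qquad g_2=q\circ A,$$

with subgradients $\xi^k$ and $A^*\zeta^k$. Algorithm 1 is the special case $c=d_C$, $q=d_Q$. For both algorithms we write

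$$s_k=\mu_k+\sigma_k,\qquad E_k=\mu_k\|u^k\|^2+\sigma_k\|v^k\|^2 .$$

**Lemma 3.** *For both algorithms and every $z\in\Gamma$,*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2E_k+\|x^{k+1}-x^k\|^2. \tag{7}$$

*Moreover,*

$$\|x^{k+1}-x^k\|^2\le s_kE_k,\qquad E_k\le s_k\|x^k-z\|^2,\qquad \|x^{k+1}-z\|^2\le\|x^k-z\|^2-(2-s_k)E_k. \tag{8}$$

**Proof.** Expanding the square and using (6) gives (7). The first inequality in (8) is the Cauchy–Schwarz inequality. The second holds because (6) implies $\|u^k\|,\|v^k\|\le\|x^k-z\|$. The third follows from the first and (7). □

**Definition 2.** *A pair $(\{\mu_k\},\{\sigma_k\})$ is admissible for an algorithm if the iterates converge weakly to a solution for every consistent SFP in real Hilbert spaces, every starting index $m$ and every starting point $x^m$. For Algorithm 2 this is required for all $c,q$ as above and all choices of subgradients.*

The starting index is left free so that admissibility does not depend on finitely many exceptional steps.

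**Definition 3.** *A nonnegative sequence $\{s_k\}$ is regular if*

- **(R1)** $\sum_k s_k=\infty$;
- **(R2)** $\sum_k(s_k-2)_+<\infty$;
- **(R3)** $\displaystyle\liminf_{k\to\infty}\ \inf_{l>k}\Big(|2-s_k|+\sum_{k<j<l}s_j+|2-s_l|\Big)>0$.

A step with $s_k=2$ acts as a reflection. Condition (R3) permits infinitely many reflections, but eventually requires a definite total relaxation between any two of them. Conditions (R2) and (R3) hold automatically if $\limsup_k s_k<2$.

**Lemma 4.** *Let $\{s_k\}$ be regular. There is $\delta\in(0,1)$ such that, for every large $l$, some interval $J_l$ of integers, ending at $l-1$ or starting at $l$, satisfies*

$$s_j\le2-\delta\quad(j\in J_l),\qquad \delta\le\sum_{j\in J_l}s_j\le2 .$$

*Furthermore, $\min J_l\to\infty$ and $\sum_k s_k(2-s_k)_+=\infty$.*

**Proof.** Choose $\delta\in(0,1)$ with $4\delta$ smaller than the lower limit in (R3). Let $m<l$ be the largest index with $\sum_{j=m}^{l-1}s_j\ge\delta$, and let $n\ge l$ be the smallest index with $\sum_{j=l}^{n}s_j\ge\delta$. By (R1), these exist for large $l$, and $m\to\infty$ as $l\to\infty$.

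Since $\sum_{m<j<n}s_j<2\delta$, (R3) gives $|2-s_m|+|2-s_n|>2\delta$ for large $l$. By (R2), it follows that $s_m<2-\delta$ or $s_n<2-\delta$. Take $J_l=[m,l-1]$ in the first case and $J_l=[l,n]$ in the second. The other terms of $J_l$ have sum less than $\delta$, so the stated bounds hold. The last assertion follows from $\sum_{j\in J_l}s_j(2-s_j)\ge\delta^2$. □

## 4. Convergence Analysis

We first prove three lemmas. The first two give convergence, and the third supplies the counterexamples.

For a bounded sequence $\{x^k\}$, let $L>0$ be a common Lipschitz constant of $g_1$ and $g_2$ on an open ball containing it. Put $a_k=g_1(x^k)_+/L$ and $b_k=g_2(x^k)_+/L$. By (6),

$$a_k\le\|u^k\|,\qquad b_k\le\|v^k\|,\qquad \max\{|a_k-a_l|,|b_k-b_l|\}\le\|x^k-x^l\|. \tag{9}$$

We also use the weak lower semicontinuity of $g_1$ and $g_2$.

The comparison of two weak cluster points at the end of the next proof is adapted from work on unrestricted products [11,16].

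**Lemma 5.** *Let $\{x^k\}$ be generated by Algorithm 1 or 2. Suppose that*

$$\sum_k\mu_k=\sum_k\sigma_k=\infty \tag{10}$$

*and $\sum_k(E_k+\|x^{k+1}-x^k\|^2)<\infty$. Then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

**Proof.** By (7) and Lemma 2, $\lim_k\|x^k-z\|$ exists for every $z\in\Gamma$. Choose positive numbers $\varepsilon_n\to0$ with

$$\sum_{k\ge n}\big(E_k+\|x^{k+1}-x^k\|^2\big)\le\varepsilon_n^2.$$

By (9),

$$\sum_{k\ge n,\ a_k>\varepsilon_n}\mu_k\|u^k\|\le\varepsilon_n,\qquad \sum_{k\ge n,\ b_k>\varepsilon_n}\sigma_k\|v^k\|\le\varepsilon_n. \tag{11}$$

The $\mu_k$ occurring in the first sum add up to at most $1$. By (10), infinitely many $k$ therefore satisfy $a_k\le\varepsilon_n$.

Given $k\ge n$, let $j\ge k$ be the first index with $\min\{a_j,b_j\}\le\varepsilon_n$. Then (11) gives $\|x^j-x^k\|\le2\varepsilon_n$. Hence

$$\min\{a_k,b_k\}\le3\varepsilon_n\qquad(k\ge n). \tag{12}$$

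Suppose that $x^n\rightharpoonup w$ along a subsequence and that $g_1(w)>0$. From now on $n$ runs through this subsequence. We have $\liminf a_n>0$, so (12) gives $b_n\to0$ and thus $g_2(w)\le0$.

Let $l(n)\ge n$ be the first index with $a_{l(n)}\le3\varepsilon_n$. For large $n$ we have $l(n)>n$. Then (12) gives $b_{l(n)-1}\le3\varepsilon_n$, and so $b_{l(n)}\le4\varepsilon_n$. After passing to a further subsequence, $x^{l(n)}\rightharpoonup z$ for some $z\in\Gamma$.

Put $B=\sup_k\|x^k-w\|$. Since $g_2(w)\le0$, (6) gives $\langle v^k,x^k-w\rangle\ge0$. Therefore

$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2+2B\mu_k\|u^k\|+\|x^{k+1}-x^k\|^2 .$$

Summing over $n\le k<l(n)$ and using (11), we obtain

$$\|x^{l(n)}-w\|^2\le\|x^n-w\|^2+2B\varepsilon_n+\varepsilon_n^2. \tag{13}$$

Let $r=\lim_k\|x^k-z\|$. The identity $\|x-w\|^2=\|x-z\|^2-2\langle x-z,w-z\rangle+\|w-z\|^2$ shows that the limit of (13) is

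$$r^2+\|w-z\|^2\le r^2-\|w-z\|^2.$$

Thus $w=z$, which contradicts $g_1(w)>0$. Interchanging the two constraints excludes $g_2(w)>0$ as well. Lemma 1 completes the proof. □

**Lemma 6.** *Let $\{s_k\}$ be regular, let $\{x^k\}\subset\mathcal H_1$, and let $u^k,v^k$ be subgradient steps of $g_1,g_2$ at $x^k$. Suppose that some numbers $E_k\ge0$ satisfy (8) for all $z\in\Gamma$ and that, for some $\gamma>0$,*

$$E_k\ge\gamma s_k(2-s_k)\big(\|u^k\|^2+\|v^k\|^2\big). \tag{14}$$

*Then $\{x^k\}$ converges weakly to a point of $\Gamma$.*

**Proof.** By (8),

$$\|x^{k+1}-z\|^2\le\big(1+s_k(s_k-2)_+\big)\|x^k-z\|^2-(2-s_k)_+E_k .$$

By (R2) and Lemma 2, $\lim_k\|x^k-z\|$ exists for each $z\in\Gamma$, and $\sum(2-s_k)_+E_k<\infty$. With $\delta$ and $J_l$ from Lemma 4, it follows that $\varepsilon_l:=\sum_{j\in J_l}E_j\to0$.

By (9) and (14), some $j\in J_l$ satisfies $a_j^2+b_j^2\le\varepsilon_l/(\gamma\delta^2)$. Moreover,

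$$\|x^j-x^l\|\le\sum_{i\in J_l}\sqrt{s_iE_i}\le\sqrt{2\varepsilon_l}.$$

Hence $a_l\to0$ and $b_l\to0$. All weak cluster points thus lie in $\Gamma$, and Lemma 1 applies. □

The next construction uses a cone in $\mathcal H_1\times\mathbb R$ to realize a prescribed orbit. This device goes back to Hundal [17], who used it to obtain weak convergence without norm convergence.

**Lemma 7.** *Let $\{s_k\}$ be nonnegative and not regular. Then there are a linear isometry $A$, a closed convex cone $Q$, a starting index and a starting point such that*

$$x^{k+1}=x^k-s_kv(x^k) \tag{15}$$

*does not converge weakly to a point of $A^{-1}(Q)$.*

**Proof.** If (R1) fails, take $A=I$ on $\mathbb R$ and $Q=\{0\}$. Starting from $1$ at a sufficiently large index $m$, the iterates converge to $\prod_{k\ge m}(1-s_k)>0$.

Suppose that (R2) or (R3) fails. Steps with $s_k=0$ do nothing, so we delete them. We choose indices $k_1\le l_1<k_2\le l_2<\cdots$ as follows.

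- *Case I: (R2) fails.* Let $k_n=l_n$ enumerate the indices with $s_k>2$.
- *Case II: (R3) fails.* Choose $k_n<l_n$ so that the numbers $\varepsilon_n=|2-s_{k_n}|+\sum_{k_n<j<l_n}s_j+|2-s_{l_n}|$ have sum at most $10^{-3}$.

Put $l_0=-1$ and

$$B_n=\{l_{n-1}+1,\dots,k_n\},\qquad W_n=B_n\setminus\{k_n\},\qquad V_n=\{k_n+1,\dots,l_n\}.$$

The orbit will make only very small moves at the indices in $W_n$. In Case I the sets $V_n$ are empty.

*Step 1: the orbit.* On each finite set $B_n$, choose strictly decreasing positive numbers $w_k$, so close to one another that

$$(1-s_k)w_k<w_l\qquad(k<l\text{ in }B_n). \tag{16}$$

Then choose $\delta_n>0$ so small that

$$(1+\delta_n^2|W_n|)\,w_{k_n}<w_l\quad(l\in W_n),\qquad \sum_n\delta_n^2\sum_{j\in W_n}(1+s_j^2)\le10^{-3}. \tag{17}$$

Let $\mathcal H_1$ have an orthonormal basis consisting of vectors $e_n$ $(n\geq1)$, $h_n$ $(n\ge0)$ and $f_j$ $(j\geq0)$. Put

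$$T_n=\sum_{m>n}\delta_m\sum_{j\in W_m}f_j,\qquad r_n=\delta_n\sum_{j\in W_n}(1-s_j)f_j .$$

We construct points $x^k$ and nonzero vectors $v^k$ with

$$x^{k+1}=x^k-s_kv^k,\qquad \langle v^k,x^k\rangle=\|v^k\|^2. \tag{18}$$

We use the following elementary fact. If $Z\perp Y$, $s>1$ and $\|Y\|^2=(s-1)\|Z\|^2$, then $D=(Z-Y)/s$ satisfies

$$Z-sD=Y,\qquad \langle D,Z\rangle=\|D\|^2=\|Z\|^2/s. \tag{19}$$

Start with $X_1=e_1$. Given a positive multiple $X_n$ of $e_n$, define

$$x^k=X_n+\delta_n\sum_{j\in W_n,\,j<k}(1-s_j)f_j+\delta_n\sum_{j\in W_n,\,j\ge k}f_j+T_n\qquad(k\in B_n),$$

and $v^k=\delta_nf_k$ for $k\in W_n$. Put $Z_n=X_n+r_n$, so that $x^{k_n}=Z_n+T_n$. Let $Y_n$ be the positive multiple of $e_{n+1}$ in Case I, and of $h_0+h_n$ in Case II, for which $\|Y_n\|^2=(s_{k_n}-1)\|Z_n\|^2$. Set

$$v^{k_n}=(Z_n-Y_n)/s_{k_n},\qquad x^{k_n+1}=Y_n+T_n .$$

In Case I, put $X_{n+1}=Y_n$.

In Case II, put $\pi_k=\prod_{k_n<j<k}(1-s_j)$ for $k\in V_n$, and $t_n=1+\pi_{l_n}(s_{l_n}-1)$. Then $1-\varepsilon_n\le\pi_k\le1$ and $|t_n-2|\le\varepsilon_n$. Let $X_{n+1}$ be the positive multiple of $e_{n+1}$ with $\|X_{n+1}\|^2=(t_n-1)\|Y_n\|^2$. With $D_n=(Y_n-X_{n+1})/t_n$, define

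$$v^k=\pi_kD_n,\qquad x^k=Y_n-(1-\pi_k)D_n+T_n\qquad(k\in V_n).$$

In both cases the step at $l_n$ leads to $X_{n+1}+T_n$, which is the first point of the next block. By (19), the relations (18) hold for all $k$. All coordinates of the orbit along the vectors $e_n$ and $h_n$ are nonnegative.

In Case I, $\|X_{n+1}\|^2\ge\prod_{i\le n}(s_{k_i}-1)\to\infty$, so the orbit is unbounded. In Case II,

$$\|X_{n+1}\|^2=(t_n-1)(s_{k_n}-1)\big(\|X_n\|^2+\|r_n\|^2\big).$$

Since $\sum\varepsilon_n$ and $\sum\|r_n\|^2$ are at most $10^{-3}$, all $\|X_n\|^2$ and $\|Y_n\|^2$ lie in $[0.99,1.01]$. Thus $\langle x^{k_n},h_0\rangle=0$ while $\langle x^{k_n+1},h_0\rangle>1/2$. In neither case does the orbit converge weakly.

*Step 2: the normals.* We choose positive multiples $\xi_k$ of $v^k$, with $\|\xi_k\|\le1/4$, such that

$$\langle\xi_k,x^l\rangle\le\big(1-\|\xi_k-\xi_l\|^2\big)\langle\xi_l,x^l\rangle\qquad\text{for all }k,l. \tag{20}$$

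For any such multiples, $\langle\xi_l,x^l\rangle>0$ and the factor in parentheses is at least $3/4$.

For $k\in V_n$, take $\xi_k=(Y_n-X_{n+1})/8$. There are three possibilities for $l$.

- If $l\in V_n$, then $\xi_k=\xi_l$ and (20) is an equality.
- If $l\in B_m$ for some $m$, then $8\langle\xi_k,x^l\rangle=-\langle X_{n+1},X_m\rangle\le0$.
- If $l\in V_m$ with $m\ne n$, then $8\langle\xi_k,x^l\rangle\le\langle Y_n,Y_m\rangle\le0.505$, whereas $8\langle\xi_l,x^l\rangle=\pi_l\|Y_m\|^2\ge0.98$.

Thus (20) holds for $k\in V_n$.

For $k\in B_n$, take $\xi_k=\lambda_nw_kv^k/\|v^k\|^2$, where the small positive numbers $\lambda_n$ are chosen successively.

If $l>k_n$, then $x^l$ is orthogonal to $Z_n$ and to every $f_j$ with $j\in W_n$, and $\langle Y_n,x^l\rangle\ge0$. Hence $\langle\xi_k,x^l\rangle\le0$, and (20) holds. For the finitely many $l\le l_{n-1}$, the vector $\xi_l$ is already fixed, and (20) holds once $\lambda_n$ is small.

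It remains to treat distinct $k,l\in B_n$. Put $\varrho_{kl}=\langle v^k,x^l\rangle/\|v^k\|^2$. If $k\in W_n$, then $\varrho_{kl}=1$ for $l<k$ and $\varrho_{kl}=1-s_k$ for $l>k$. If $k=k_n$, then

$$\varrho_{kl}=1+\frac{\delta_n^2}{\|Z_n\|^2}\sum_{j\in W_n,\,j\ge l}s_j(1-s_j)\le1+\delta_n^2|W_n| .$$

The strict decrease of the weights, (16) and (17) give $w_k\varrho_{kl}<w_l$ in every case. Inequality (20) reads $w_k\varrho_{kl}\le(1-\|\xi_k-\xi_l\|^2)w_l$, so it too holds for small $\lambda_n$.

*Step 3: the problem.* Let $\mathcal H_2=\mathcal H_1\times\mathbb R$ and

$$Ax=(x,0),\qquad \nu_k=\Big(\xi_k,\sqrt{1-\|\xi_k\|^2}\Big),\qquad Q=\{y:\langle\nu_k,y\rangle\le0\ \text{ for all }k\}.$$

The $\nu_k$ are unit vectors. Since $t\mapsto\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,1/4]$,

$$\langle\nu_k,\nu_l\rangle=1-\tfrac12\|\nu_k-\nu_l\|^2\ge1-\|\xi_k-\xi_l\|^2 .$$

The point $Ax^l-\langle\xi_l,x^l\rangle\nu_l$ is the projection of $Ax^l$ onto the $l$-th half-space defining $Q$. By (20), it belongs to $Q$, so it equals $P_QAx^l$. Using (18), we get

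$$v(x^l)=\frac{\langle\xi_l,x^l\rangle}{\|\xi_l\|^2}\,\xi_l=v^l .$$

The orbit of Step 1 is therefore generated by (15). □

We now state the main result.

**Theorem 1.** *The following statements hold for Algorithm 1.*

(i) *Suppose that there are $\kappa\in(0,2)$ and numbers $p_k\ge0$ such that, for all $k$ and all $a,b\in\mathbb R$,*

$$(\mu_ka+\sigma_kb)^2+p_{k+1}\big((1-\mu_k)a-\sigma_kb\big)^2\le\kappa(\mu_ka^2+\sigma_kb^2)+p_ka^2. \tag{21}$$

*Then the pair is admissible if and only if $\sum\mu_k=\sum\sigma_k=\infty$.*

(ii) *A nonnegative sequence $\{\sigma_k\}$ belongs to some admissible pair if and only if it is regular. In that case one may take $\mu_k=\frac14\sigma_k(2-\sigma_k)_+$.*

(iii) *A nonnegative sequence $\{\mu_k\}$ belongs to some admissible pair if and only if*

$$\lim_{n\to\infty}\prod_{j=m}^{n}|1-\mu_j|=0\qquad\text{for every }m. \tag{22}$$

**Proof.** We begin with necessity. For $C=\mathcal H_1$, Algorithm 1 is (15) with $\sigma_k$ in place of $s_k$. By Lemma 7, admissibility forces $\{\sigma_k\}$ to be regular. For $C=\{0\}$ and $Q=\mathcal H_2$, the iteration is $x^{k+1}=(1-\mu_k)x^k$, so admissibility forces (22). These two conditions imply (10). We now prove sufficiency in each part.

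(i) By expansion in an orthonormal basis, (21) also holds for vectors, with squares replaced by squared norms. Moreover,

$$\|u^{k+1}\|=d_C(x^{k+1})\le\|x^{k+1}-P_Cx^k\|=\|(1-\mu_k)u^k-\sigma_kv^k\|. \tag{23}$$

Hence

$$\|x^{k+1}-x^k\|^2+p_{k+1}\|u^{k+1}\|^2\le\kappa E_k+p_k\|u^k\|^2. \tag{24}$$

Adding (7) gives, for $z\in\Gamma$,

$$\|x^{k+1}-z\|^2+p_{k+1}\|u^{k+1}\|^2\le\|x^k-z\|^2+p_k\|u^k\|^2-(2-\kappa)E_k .$$

Thus $\sum E_k<\infty$. Summing (24) then gives $\sum\|x^{k+1}-x^k\|^2<\infty$, and Lemma 5 applies.

(ii) Let $\{\sigma_k\}$ be regular and take the stated $\mu_k$. If $\sigma_k>2$, then $s_k=\sigma_k$. If $\sigma_k\le2$, then

$$\sigma_k\le s_k\le\tfrac32\sigma_k,\qquad \tfrac12(2-\sigma_k)\le2-s_k\le2-\sigma_k .$$

It follows that $\{s_k\}$ is regular and that $\min\{\mu_k,\sigma_k\}\ge\frac16s_k(2-s_k)$ for all $k$. Hence (14) holds, and Lemmas 3 and 6 apply.

(iii) Put $\Pi(m,n)=\prod_{j=m}^{n-1}|1-\mu_j|$, with $\Pi(m,m)=1$. By (22), the maximum $M_m=\max_{n\ge m}\Pi(m,n)\ge1$ exists. If it is attained at $n$, then $\Pi(m,n)M_n\le M_m$ gives $M_n=1$. So $M_n=1$ for infinitely many $n$. Also,

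$$(1+\mu_k)\Pi(m,k)\le2\Pi(m,k)+\Pi(m,k+1)\to0\qquad(k\to\infty).$$

We can therefore choose $m_1<m_2<\cdots$ such that, with $k_i=m_{i+1}-1$,

$$M_{m_i}=1,\qquad(1+\mu_{k_i})\Pi(m_i,k_i)\le2^{-i}.$$

Set $\sigma_{k_i}=1$ for each $i$, and $\sigma_k=0$ otherwise.

Let $y\in C$ and $\sigma_k=0$. By (6) and (23),

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\big((1-\mu_k)^2-1\big)\|u^k\|^2,\qquad\|u^{k+1}\|\le|1-\mu_k|\,\|u^k\|.$$

Since $|1-\mu_k|M_{k+1}\le M_k$, the quantity $\|x^k-y\|^2+(M_k^2-1)\|u^k\|^2$ does not increase at such a step. For all $m_i$ beyond the starting index, we conclude that

$$\|x^k-y\|\le\|x^{m_i}-y\|\qquad(m_i\le k\le k_i,\ y\in C). \tag{25}$$

Fix $z\in\Gamma$ and put $r_i=\|x^{m_i}-z\|$. The choice of $k_i$ gives $(1+\mu_{k_i})\|u^{k_i}\|\le2^{-i}r_i$. By (6) and (25), $\|x^{k_i}-v^{k_i}-z\|^2\le r_i^2-\|v^{k_i}\|^2$. The triangle inequality now yields

$$r_{i+1}^2\le(1+2^{-i})^2r_i^2-\|v^{k_i}\|^2 .$$

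By Lemma 2, $\{r_i\}$ converges, and the vectors $u^{k_i}$, $v^{k_i}$ and $x^{m_{i+1}}-x^{k_i}$ tend to zero. Hence $d_C(x^{m_i})\to0$ and $d_Q(Ax^{m_i})\to0$. By Lemma 1, $\{x^{m_i}\}$ converges weakly to a point of $\Gamma$.

Finally, (25) with $y=P_Cx^{m_i}$ gives $\|x^k-x^{m_i}\|\le2d_C(x^{m_i})$ for $m_i\le k<m_{i+1}$. The whole sequence therefore has the same weak limit. □

**Remark 1.** With $p_k\equiv0$, condition (21) says exactly that $\mu_k+\sigma_k\le\kappa$. The convergence proof in (i) concerns a single trajectory, so the parameters may depend on the iterates. Thus (i) contains the main theorem of [7], for both the constant and the adaptive choice of $\beta_k$. It also shows that, for $\theta,\rho\in(0,2)$, a sequence $\beta_k\in[0,1]$ gives an admissible pair exactly when $\sum\beta_k=\sum(1-\beta_k)=\infty$. Matrix inequalities such as (21) are a standard way to certify a Lyapunov function; see, e.g., [18].

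**Theorem 2.** *If a pair is admissible for Algorithm 2, then $\sum\mu_k=\sum\sigma_k=\infty$ and the sequence $s_k=\mu_k+\sigma_k$ is regular. The converse holds if $\limsup_ks_k\ne2$, or if there is $\gamma>0$ such that*

$$\min\{\mu_k,\sigma_k\}\ge\gamma s_k(2-s_k)\qquad\text{for all }k. \tag{26}$$

Condition (26) holds, in particular, when the parameters are comparable, that is, when $\min\{\mu_k,\sigma_k\}\ge\beta s_k$ for some fixed $\beta>0$.

**Proof.** A pair that is admissible for Algorithm 2 is admissible for Algorithm 1, so (10) holds. Suppose that $\{s_k\}$ is not regular. Take $A$ and $Q$ from Lemma 7, and put $q=d_Q$ and $c=d_Q\circ A$. These functions are convex and $1$-Lipschitz, and $0\in\Gamma$. Since $u^k=v^k=v(x^k)$, Algorithm 2 reduces to (15). This contradicts admissibility.

Conversely, assume (10) and regularity. If (26) holds, then so does (14), and Lemma 6 applies. If $\limsup_ks_k\ne2$, then (R2) gives $\limsup_ks_k<2$. By (8), both $\sum E_k$ and $\sum\|x^{k+1}-x^k\|^2$ are then finite, and Lemma 5 applies. □

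**Corollary 1.** *Let $s_k\ge0$. Each of the following methods converges weakly to a solution, for every consistent problem, starting index and starting point, if and only if $\{s_k\}$ is regular:*

(i) *Polyak's method $x^{k+1}=x^k-s_kd^k$ for the inequality $g(x)\le0$, where $g$ is convex and Lipschitz on bounded sets, and $d^k$ is any subgradient step of $g$ at $x^k$;*

(ii) *Wang's method (3);*

(iii) *the self-adaptive CQ algorithm (2).*

**Proof.** Each method reduces to (15) when $g=d_Q\circ A$ or $C=\mathcal H_1$, respectively. Necessity thus follows from Lemma 7.

For sufficiency in (i), apply Theorem 2 with $A=I$, $c=q=g$, $\xi^k=\zeta^k$ and $\mu_k=\sigma_k=s_k/2$. Method (3) is the case $g(x)=\sqrt{2\varphi(x)}=d_{C\times Q}(x,Ax)$ of (i).

For (2), all iterates after the first lie in $C$, so $u^k=0$. By (6) and the nonexpansiveness of $P_C$, the numbers $E_k=s_k\|v(x^k)\|^2$ satisfy (8). They also satisfy (14) with $\gamma=1/2$, and Lemma 6 applies. □

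## 5. Examples

**Example 1** (Long steps)**.** Let $\kappa\in[1,2)$ and $\tau_j\in(0,1)$. At even steps take $(\mu_{2j},\sigma_{2j})=(1-\tau_j,\tau_j)$. At odd steps take any nonnegative parameters with

$$\sigma_{2j+1}+\frac{\tau_j\mu_{2j+1}^2}{1-\tau_j+\tau_j\mu_{2j+1}}\le\kappa. \tag{27}$$

Then (21) holds with $p_{2j}=0$ and $p_{2j+1}=\kappa(1-\tau_j)/\tau_j$. At even steps this follows from

$$\big((1-\tau)a+\tau b\big)^2+\tau(1-\tau)(a-b)^2=(1-\tau)a^2+\tau b^2 .$$

At odd steps it follows from the Cauchy–Schwarz inequality

$$(\mu a+\sigma b)^2\le\Big(\frac{\mu^2}{\mu+t}+\sigma\Big)\big((\mu+t)a^2+\sigma b^2\big),\qquad t=\frac{1-\tau}{\tau}.$$

For instance, alternating $(0.8,0.2)$ with $(1.5,1.5)$ is admissible for Algorithm 1, and so is alternating $(0.99,0.01)$ with $(10,1)$. By Theorem 2, neither is admissible for Algorithm 2.

More generally, any odd-step parameters with $\sup_j\sigma_{2j+1}<2$ satisfy (27) for a suitable $\kappa$ and small $\tau_j$, even if $\mu_{2j+1}\to\infty$. By Theorem 1 (ii), this bound $2$ cannot be increased.

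**Example 2** (Vanishing steps)**.** Split $\mathbb N$ in any way into two sets on each of which $\sum1/(k+1)$ diverges. Take $(\mu_k,\sigma_k)=(1/(k+1),0)$ on the first set and $(0,1/(k+1))$ on the second. This pair is admissible for both algorithms, however long either constraint is left unused.

**Example 3** (Reflections)**.** The periodic sequence $1,2,1,2,\dots$ is regular. The periodic sequence $1,2,2,1,2,2,\dots$ is not, although it satisfies $\sum s_k(2-s_k)=\infty$. For the latter, all three methods of Corollary 1 can fail to converge weakly. This contrasts with relaxed iterations of a fixed firmly nonexpansive mapping having a fixed point, for which that series condition suffices ([15], Chapter 5).

**Example 4** (The additional hypothesis in Theorem 2)**.** Alternate $(\mu_k,\sigma_k)=(2,0)$ with $(0,1)$. Then (10) holds and $\{s_k\}$ is regular. For $C=\{0\}$ and $Q=\mathcal H_2$, however, the iterates oscillate between $x^0$ and $-x^0$. The converse in Theorem 2 is therefore false without an additional hypothesis.

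## 6. Some Concluding Remarks

We have extended the weak convergence theorem of [7] to vanishing parameters and to steps with $\mu_k+\sigma_k>2$, under conditions (10) and (21). We have also found the exact range of each parameter sequence.

The description of admissible pairs, as opposed to individual sequences, is not complete. For Algorithm 1 with $\limsup_k(\mu_k+\sigma_k)\ge2$, our necessary and sufficient conditions do not coincide. For Algorithm 2, the remaining case is the one in which $\limsup_k(\mu_k+\sigma_k)=2$ and (26) fails. Whether the new parameter choices improve the speed of the method has not been studied here.
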